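# A SHARP THRESHOLD FOR FUZZY STOPPING IN MONTE CARLO PRICING OF THE AMERICAN PUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egloff and Min-Oo proposed to improve their error bounds for the Longstaff-Schwartz algorithm by replacing the exercise indicator with a logistic function of steepness $\alpha$. We determine how steep it has to be. Consider the Black-Scholes put with unit maturity, strike $K$ and volatility $\sigma$, with exact regressions and $T\to\infty$ time steps. The computed price collapses to the intrinsic value if $\alpha\sigma K/\sqrt T$ has a limit below $2\pi/\sqrt3$, and this constant is sharp. The at-the-money price is consistent if and only if $\alpha/\sqrt T\to\infty$. In the Bachelier model without interest we find the limit in closed form. Between collapse and consistency it satisfies the boundary condition of flame propagation in place of smooth fit. For bounded payoffs and bases we also show that the worst-case sample error grows by a factor of order $\alpha$ per time step.

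## 1. Introduction

### 1.1. Regression Methods and Fuzzy Exercise Rules.

The algorithm of Longstaff and Schwartz [15] estimates continuation values by regressing simulated cash flows backward in time. Its convergence was proved by Clément, Lamberton and Protter [7] and by Egloff and Min-Oo [9]. Bounds on the overall error were later given by Egloff [8] and Zanger [19]. Glasserman and Yu [13] obtained lower bounds in terms of the number of basis functions.

The sample error bound [9, Theorem 6.15] deteriorates doubly exponentially in the number $T$ of time steps. Its authors attribute this to the discontinuity of the exercise decision. In [9, Section 9] they propose *fuzzy* stopping as a remedy: exercise with weight $(1+e^{-\alpha(f-h)})^{-1}$, where $f$ is the payoff and $h$ the estimated continuation value. The smaller $\alpha$ is, the smoother the algorithm. The question is how small it may be.

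Smoothed decisions are now common in methods that optimize directly over exercise rules [3, 4, 17]. Entropy regularization [11] is another form of smoothing. Two works are closer to the present one.

With exact regressions, the proposal of [9] becomes the Boltzmann softmax recursion of reinforcement learning, which need not be a contraction [1]. Song, Parr and Carin [18] bound its bias by a multiple of the effective horizon divided by $\alpha$. In our setting a bound of this type gives consistency when $\alpha/T\to\infty$.

Gad and Pedersen [12] let a put be exercised in continuous time, at an intensity that depends on its own resulting value. They prove convergence to the American price as the rationality parameter grows.

We know of no earlier necessary condition on $\alpha$ for the put, and of no scaling limit for the fuzzy recursion.

### 1.2. Results and Method.

Section 3 establishes the gain expected in [9], and its limit. For payoffs in $[0,1]$ and bounded bases, the sample error is of order $n^{-1/2}$ with $n$ paths and grows by at most $1+\alpha/4$ per time step. For $\alpha\ge40$, an example shows that no estimator reduces this factor below $\alpha/40$.

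Our main subject is the bias that remains when the regressions are exact. For the Black-Scholes put with unit maturity set

$$\alpha_c=\frac{2\pi}{\sqrt3}\,\frac{\sqrt T}{\sigma K},$$

and suppose that $\alpha/\alpha_c\to\ell$ as $T\to\infty$. Theorem 7.1 distinguishes three regimes.

- If $\ell<1$, the whole time value is lost. In particular, the at-the-money price tends to zero.
- If $1<\ell<\infty$, the at-the-money price stays bounded away from both zero and the American price.
- If $\ell=\infty$, the price converges to the American price.

For the Bachelier put without interest, Theorem 7.2 gives the limit explicitly for every $\ell$.

The cause is a feedback. The regressions estimate the value of the fuzzy rule itself. Premature exercise lowers this value, which makes premature exercise more likely one date earlier. If the same logistic weight is applied to the true continuation value, then $\alpha/\log T\to\infty$ suffices (Proposition 8.2).

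For $\alpha$ of order $\sqrt T$, the loss takes place in a thin layer at the exercise boundary. The layer imposes the following condition in place of smooth fit: *the standard deviation of the time value over one step equals the standard deviation $\pi/(\sqrt3\alpha)$ of the logistic law.* A prescribed gradient of this kind is the Bernoulli condition of flame propagation [5, 6].

From combustion theory we borrow the idea of matching a one-dimensional profile to smooth barriers. See [10] for its use with a numerical scheme, and [2] for monotone schemes in general. In our problem the layer is only as wide as one step of the process, so the profile solves an integral equation rather than a differential equation. We compute its slope exactly from the potential kernel of the Gaussian random walk. The same kernel shows that the kink of the payoff starts a front whenever $\ell>1$, which makes the threshold sharp.

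Section 2 defines the algorithm and Section 4 the two models. Sections 5 and 6 treat the layer and the barriers. The main theorems are proved in Section 7. Section 8 considers general models and shows that shifting the logistic function removes the obstruction.

### 1.3. Remark on Notation.

Throughout,

$$\theta(u)=\frac1{1+e^{-u}},\qquad \Phi(u)=u\theta(u),\qquad \beta(u)=u-\Phi(u)=\frac u{1+e^u},\qquad \kappa=\frac\pi{\sqrt3},$$

and $\Phi_\alpha(u)=u\theta(\alpha u)$. We use the following elementary facts without comment.

- We have $u/2\le\Phi_\alpha(u)\le u^+$, and $\Phi_\alpha(u)$ is nondecreasing in $\alpha$.
- The functions $\Phi$ and $\beta$ are Lipschitz. They increase strictly on $[-1,\infty)$ and $(-\infty,1]$, respectively.
- We have $0<\beta\le1/e$ on $(0,\infty)$, and $\int_0^\infty\beta=\pi^2/12=\kappa^2/4$.

The variable $Z$ is standard normal with density $\varphi$, and $G$ denotes convolution with $\varphi$. The function $g(y)=E(Z-|y|)^+$ satisfies

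$$0<g\le\varphi,\qquad g''=\varphi-\delta_0,\qquad \int g=\tfrac12,\qquad E|y+Z|=|y|+2g(y).$$

## 2. The Algorithm

### 2.1. Fuzzy Cash Flows.

Let $X_0,\dots,X_T$ be a Markov process, $f_t=f_t(X_t)\ge0$ square integrable payoffs, and $\rho\in(0,1]$ the one-period discount factor. Write $v_t$ for the optimal value and $q_t$ for the continuation value. Given functions $h_t=h_t(X_t)$, define

$$y_{h,T}=f_T,\qquad y_{h,t}=\theta\big(\alpha(f_t-h_t)\big)f_t+\theta\big(\alpha(h_t-f_t)\big)\rho\,y_{h,t+1}.\tag{2.1}$$

These are the weights of [9, (9.1)], read as exercise probabilities.

Let $\mathcal H_t$ be finite dimensional linear spaces of square integrable functions of $X_t$. Going backward, let $q_{\mathcal H,t}$ be the orthogonal projection of $\rho y_{q_{\mathcal H},t+1}$ onto $\mathcal H_t$. The algorithm computes $\hat q_t$ by the same recursion under the empirical measure of $n$ independent paths.

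### 2.2. Error Decomposition.

Exact regressions give $q_t^\alpha=\rho E[y_{q^\alpha,t+1}\mid X_t]$. The resulting price $v_t^\alpha=E[y_{q^\alpha,t}\mid X_t]$ satisfies

$$v_T^\alpha=f_T,\qquad v_t^\alpha=f_t+\Phi_\alpha\big(\rho E[v^\alpha_{t+1}\mid X_t]-f_t\big),\tag{2.2}$$

and hence $v_t^\alpha\le v_t$.

Since $0\le y_{h,t}\le\max_sf_s$, the map $h\mapsto y_{h,t}$ is continuous in $L_2$ by dominated convergence. Suppose that the distance from $q^\alpha_t$ to $\mathcal H_t$ tends to zero for every $t$. Backward induction then gives $q_{\mathcal H}\to q^\alpha$ in $L_2$, and $Ey_{q_{\mathcal H},0}\to Ev_0^\alpha$.

There are thus three errors: the sample error $\hat q-q_{\mathcal H}$, the approximation error $q_{\mathcal H}-q^\alpha$, and the *smoothing bias* $v-v^\alpha$. The last depends neither on $n$ nor on $\mathcal H$.

## 3. Sample Error

In this section $0\le f_t\le1$, and for some $\Lambda\ge1$,

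$$\|h\|_\infty^2\le\Lambda\|h\|_2^2\qquad\text{for all }h\in\mathcal H_t,\ t<T.\tag{3.1}$$

No margin condition is imposed, in either the upper or the lower bound.

**Theorem 3.1.** *For $0<\eta\le1$,*

$$\mathbb P\Big(\max_{t<T}\|\hat q_t-q_{\mathcal H,t}\|_2>\eta\Big)\le4T\exp\Big(-\frac{n\eta^2}{32\Lambda^2(1+\alpha/4)^{2T}}\Big).$$

*Proof.* Let $e$ be the vector formed by an orthonormal basis of $\mathcal H_t$, and let $r_t=\rho y_{q_{\mathcal H},t+1}-q_{\mathcal H,t}$. By (3.1), $|e|^2\le\Lambda$ and $|r_t|\le1+\sqrt\Lambda$. Thus $r_te$ and $ee^\top-I$ are centered, with Euclidean norm at most $2\Lambda$.

By Hoeffding's inequality in Hilbert space [16, Theorem 3.5], the sample mean of such a variable has norm greater than $u$ with probability at most $2\exp(-nu^2/(8\Lambda^2))$. Take $u=\frac\eta2(1+\alpha/4)^{-T}$ and suppose that all $2T$ sample means have norm at most $u$.

Write $\|\cdot\|_n$ for the empirical $L_2$ norm. Then $\|h\|_2\le\sqrt2\|h\|_n$ on $\mathcal H_t$, and the empirical projection of $r_t$ has empirical norm at most $\sqrt2u$. Put $D_t=\|y_{\hat q,t}-y_{q_{\mathcal H},t}\|_n$. Since $\theta'\le1/4$,

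$$\|\hat q_t-q_{\mathcal H,t}\|_n\le D_{t+1}+\sqrt2u,\qquad D_t\le D_{t+1}+\tfrac\alpha4\|\hat q_t-q_{\mathcal H,t}\|_n.$$

Hence $D_t+\sqrt2u\le(1+\alpha/4)^{T-t}\sqrt2u$, and the claim follows. □

**Theorem 3.2.** *Let $\alpha\ge40$ and $n,T\ge1$. There are two finite Markov models with the same payoffs and the same one-dimensional spaces $\mathcal H_t$, satisfying (3.1) with $\Lambda=T+1$, for which the following holds. Every estimator of $q_{\mathcal H,0}$ from $n$ paths has $L_2$ error at least*

$$\frac1{10\sqrt{T+1}}\min\Big(1,\frac{(\alpha/40)^{T-1}}{\sqrt n}\Big)$$

*with probability at least $1/4$ in one of the two models.*

*Proof.* Let $J$ be uniform on $\{0,\dots,T\}$. Let $\xi$ be an independent Bernoulli variable with mean $\frac34\pm\frac1{8\sqrt n}$, the sign depending on the model. Put $\rho=1$, $X_t=J$ for $t<T$, and $X_T=(J,\xi)$. For $t<T$ let

$$f_t=1_{\{J<t\}}+\tfrac121_{\{J=t\}},\qquad \mathcal H_t=\mathbb Re_t,\qquad e_t=1_{\{J=t+1\}}+\tfrac121_{\{J=t\}},$$

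and let $f_T=1_{\{J<T\}}+\xi1_{\{J=T\}}$.

Write $q_{\mathcal H,t}=(1+2z_t)e_t$ and $m_t=E[y_{q_{\mathcal H},t}\mid J=t]$. On $\{J=t\}$ all payoffs after date $t$ equal one. The projection formula and (2.1) therefore give $z_t=\frac25(m_{t+1}-\frac34)$ and $m_t=\frac12+\frac12\theta(\alpha z_t)$ for $t<T$. That is,

$$z_{T-1}=\pm\frac1{20\sqrt n},\qquad z_{t-1}=\frac1{10}\tanh\frac{\alpha z_t}2.$$

As $\tanh x\ge\frac12\min(x,1)$ for $x\ge0$, we get $|z_0|\ge\frac1{20}\min(1,(\alpha/40)^{T-1}n^{-1/2})$. The two functions $q_{\mathcal H,0}$ are at distance at least $4|z_0|/\sqrt{T+1}$.

The two sample laws have relative entropy at most $1/3$. By Pinsker's inequality their total variation distance is less than $1/2$. So every test between them errs with probability at least $1/4$ in one model. □

If $\alpha\ge40\sqrt T$, the sample error in this example cannot be made smaller than $1/(10\sqrt{T+1})$, with high confidence, by $T^{T-1}$ paths. We now show that a single vanilla put forces $\alpha/\sqrt T\to\infty$.

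## 4. The Time Value of a Put

The maturity is $1$ and the time step is $\varepsilon^2=1/T$. The state is a Brownian motion with unit variance and drift $\mu$, and the interest rate is $r\ge0$. We consider two models.

- *Black-Scholes:* $S=Ke^{\sigma x}$, $\mu=r/\sigma-\sigma/2$, $f(x)=K(1-e^{\sigma x})^+$ and $j=\sigma K/2$.
- *Bachelier:* $S=K+\sigma x$, $\mu=r=0$, $f(x)=\sigma x^-$ and $j=\sigma/2$.

In both, $f'$ jumps by $2j$ at $x=0$. We set $\alpha_c=\kappa\sqrt T/j$ and

$$L=\tfrac12\partial_x^2+\mu\partial_x-r,\qquad Pw(x)=e^{-r\varepsilon^2}Ew(x+\mu\varepsilon^2+\varepsilon Z).$$

The function $Lf$ is bounded on $x\ne0$. Since $f-j|x|$ has a bounded Lipschitz derivative and $rf$ is bounded,

$$Pf(x)-f(x)=2j\varepsilon\,g(x/\varepsilon)+O(\varepsilon^2)\tag{4.1}$$

uniformly in $x$. By (2.2), the time value $w_m=v^\alpha_{T-m}-f$ with $m$ steps remaining satisfies

$$w_0=0,\qquad w_{m+1}=\mathcal Sw_m,\qquad \mathcal Sw=\Phi_\alpha\big(P(w+f)-f\big).\tag{4.2}$$

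**Lemma 4.1.** *For every $\alpha$ we have $w_m\ge-rK\varepsilon^2$. If $2rK\alpha\varepsilon^2\le1$, then $\mathcal S$ preserves order among functions bounded below by $-1/(2\alpha)$. In that case, replacing $\alpha$ by any larger number does not decrease $w_m$.*

*Proof.* Jensen's inequality gives $Pf-f\ge-rK\varepsilon^2$. The first claim follows by induction from $\Phi_\alpha(u)\ge u/2$. In the second claim, the argument of $\Phi_\alpha$ is at least $-1/\alpha$, where $\Phi_\alpha$ increases. The third follows by induction from the second and from the monotonicity of $\Phi_\alpha$ in $\alpha$. □

Let $V(s,x)$ be the American price with time $s$ to maturity. We use these standard facts about the Black-Scholes put; see [14, Section 2.7].

- The function $V$ is continuous, $f\le V\le K$, and $V>0$ for $s>0$.
- We have $V(s+\varepsilon^2,\cdot)\ge PV(s,\cdot)$.
- As a function of $S$, it is convex, nonincreasing and $1$-Lipschitz. It tends to zero at infinity, uniformly in $s\le1$.
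- Where $V>f$, it is smooth and $\partial_sV=LV$.

## 5. The Boundary Layer

### 5.1. The Potential Kernel.

The derivative of the potential kernel of the Gaussian random walk is the odd continuous function

$$\chi(z)=-\sum_{m\ge0}G^m\varphi'(z)=\sum_{m\ge1}\frac z{\sqrt{2\pi m^3}}\,e^{-z^2/2m}.$$

**Lemma 5.1.** *(a) We have $0\le\chi\le1$ on $[0,4/5]$, and $|\chi(z)-1|\le5e^{-5z/2}$ for $z\ge4/5$. In particular, $|\chi|\le1.7$.*

*(b) Let $b\in L_1(\mathbb R)$. If $F$ is continuous and bounded below, and $F-GF=-\varphi'*b$, then $F-\chi*b$ is constant.*

*Proof.* (a) The first bound follows from $\sum m^{-3/2}\le3$.

For $z>0$, the $m$-th term of the last series is the density at time $m$ of the Brownian passage time to level $z$. This density has Laplace transform $e^{-z\sqrt{2\lambda}}$. Poisson summation gives

$$\chi(z)=1+2\sum_{i\ge1}e^{-t\sqrt i}\cos(t\sqrt i),\qquad t=\sqrt{2\pi}\,z.$$

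Comparison with an integral bounds $\sum_ie^{-t\sqrt i}$ by $e^{-t}(1+2/t+2/t^2)$. For $z\ge4/5$ we have $t\ge5z/2\ge2$, which gives the claim.

(b) By bounded convergence, $\chi-G\chi=-\varphi'$. So $F-\chi*b$ is continuous, bounded below and invariant under $G$. Along the Gaussian random walk it is a convergent martingale. The walk visits every open interval infinitely often, so the function is constant. □

### 5.2. The Profile.

**Proposition 5.2.** *There is a smooth, positive, nondecreasing function $W$ with*

$$W=\Phi(U),\qquad U=GW,$$

*such that $R(y)=W(y)/\kappa-y^+$ and all its derivatives tend to zero as $|y|\to\infty$. The function $b=U-W=\beta(U)$ satisfies $\log b(y)\sim-\kappa y$ as $y\to\infty$.*

*Proof. Existence.* For $H>2$, iterate the map

$$W\mapsto H1_{[0,\infty)}+\Phi(GW)1_{(-\infty,0)},$$

starting from $H1_{[0,\infty)}$. The iterates increase to a nondecreasing fixed point $W_H\le H$. Its limit at $-\infty$ is a fixed point of $\Phi$, hence zero.

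Translate $W_H$ so that $GW_H(0)=1$. The equation $W_H=\Phi(GW_H)$ then holds on a half-line $(-\infty,y_H)$. Since $H\,\mathbb P(Z\ge y_H)\le1$, we have $y_H\to\infty$ as $H\to\infty$. Moreover $W_H\ge\frac12GW_H$ everywhere, so

$$1\ge\tfrac12G^2W_H(0)\ge\tfrac12W_H(y)\,\mathbb P(\sqrt2Z\ge y).$$

Thus $W_H(y)\le Ce^{y^2/3}$, uniformly in $H$. Helly's theorem and dominated convergence give a nondecreasing solution $W$ on $\mathbb R$ with $U(0)=1$ and the same growth bound. It is smooth and positive, and again $U(-\infty)=W(-\infty)=0$.

*Integrability of $b$.* Let $F=g*W'$. Then $F'=GW-W=b>0$ and $0\le F\le\varphi*W'=U'$. Consequently

$$\tfrac12(F^2)'\le\beta(U)U',$$

and the right side has integral at most $\kappa^2/4$. So $F$ is bounded and $b\in L_1$. Also $U'\ge F(0)>0$ on $[0,\infty)$. Hence $U\to\infty$, and $b$ decays exponentially at $+\infty$.

*The slope.* We have $U-GU=-Gb$. Lemma 5.1(b), applied to $U'\ge0$, gives $U'=c+\chi*b$ for a constant $c$. At $-\infty$ this tends to $c-\int b$. The limit must vanish because $U$ is bounded there, so $c=\int b$. Now multiply by $b$ and integrate. As $\chi$ is odd,

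$$\frac{\kappa^2}4=\int\beta(U)U'=c^2+\iint\chi(x-y)b(x)b(y)\,dx\,dy=c^2.$$

Therefore $U'-\kappa=(\chi-1)*b$, which decays exponentially at $+\infty$. After a translation, $U(y)-\kappa y$ and $W(y)-\kappa y$ tend to zero there.

The identities $U-\kappa y=G(W-\kappa y)$ and $U=GW$ now show that all derivatives of $U-\kappa y^+$ vanish at both ends. The same follows for $W=U-\beta(U)$. The estimate for $b$ is immediate. □

### 5.3. Ignition at the Strike.

On the scale of one step, the kink of the payoff acts as a source, by (4.1). A bounded stationary state could trap the recursion on this scale. We exclude this, even at the critical strength.

**Proposition 5.3.** *Let $c\ge\kappa$, $Y_0=0$ and $Y_{m+1}=\Phi(GY_m+2cg)$. Then $Y_m\to\infty$ uniformly on compact sets.*

*Proof.* By monotonicity we may take $c=\kappa$. The functions $Y_m$ increase with $m$, are even, and are nonincreasing on $[0,\infty)$. Evenness gives

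$$Y_{m+1}(y)\ge\tfrac12GY_m(y)\ge\tfrac12e^{-y^2/2}GY_m(0)\ge\tfrac12e^{-y^2/2}\big(Y_{m+1}(0)-2\kappa g(0)\big).$$

So it suffices to show that $Y_m(0)$ is unbounded.

Suppose otherwise. The limit $Y$ is then bounded and satisfies $Y=\Phi(Q)$, where $Q=GY+2\kappa g>0$. Both $Y$ and $Q$ vanish at infinity, since their limits are fixed by $\Phi$. Put $\tilde b=Q-Y=\beta(Q)$. As $x\to\infty$,

$$\int_{-x}^x(GY-Y)=2E\int_x^{x+Z}Y\longrightarrow0.$$

Hence $\int_0^\infty\tilde b=\kappa/2$.

The function $F=Q+\kappa|\cdot|$ satisfies $F=G(Y+\kappa|\cdot|)=G(F-\tilde b)$. Its derivative is continuous, bounded and odd. Lemma 5.1(b) gives $F'=\chi*\tilde b$. Thus, for $x>0$,

$$Q'(x)=-\kappa+\int_0^\infty\big(\chi(x-y)+\chi(x+y)\big)\tilde b(y)\,dy.\tag{5.1}$$

In particular $Q'\ge-1.85\kappa\ge-3.4$.

Let $\bar\beta(u)=\int_u^\infty\beta$. Multiply (5.1) by $\tilde b(x)$ and integrate over $x>0$. The left side becomes $\bar\beta(Q(0))-\kappa^2/4$. On the right, the term containing $\chi(x-y)$ vanishes by antisymmetry. We obtain

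$$\bar\beta(Q(0))=\int_0^\infty\!\!\int_0^\infty\big(\chi(x+y)-1\big)\tilde b(x)\tilde b(y)\,dx\,dy.\tag{5.2}$$

The function $e^u\beta(u)=\Phi(u)$ increases for $u\ge0$. It follows that $\beta\le\bar\beta$ there, and hence that $e^u\bar\beta(u)$ is nondecreasing. Therefore

$$\tilde b(x)\le\bar\beta(Q(x))\le\bar\beta(Q(0))\,e^{Q(0)-Q(x)}\le\bar\beta(Q(0))\,e^{3.4x}.$$

In (5.2), use this bound for the smaller of $x,y$, and $\tilde b\le1/e$ for the larger. Note that $\int_0^ze^{3.4\min(x,z-x)}dx\le e^{1.7z}/1.7$. Dividing by $\bar\beta(Q(0))$ and applying Lemma 5.1(a) yields

$$1\le\frac1e\int_{0.8}^\infty5e^{-2.5z}\,\frac{e^{1.7z}}{1.7}\,dz=\frac{5e^{-1.64}}{1.36}<0.72,$$

a contradiction. □

## 6. Comparison with the Flame Problem

In this section $\alpha=a/\varepsilon$ with $a>0$ fixed, and $\gamma=\kappa/a$. Thus $\alpha/\alpha_c=j/\gamma$. We compare (4.2) with strict supersolutions and subsolutions of the problem

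$$(\partial_s-L)(w+f)=0\ \text{ in }\{w>0\},\qquad|\partial_xw|=\gamma\ \text{ on }\partial\{w>0\}.\tag{6.1}$$

### 6.1. Barriers.

Let $\zeta_-\le0\le\zeta_+$ be smooth functions on a compact time interval $I$. We call them *fronts*, and assume that either $\zeta_-<0<\zeta_+$ on $I$ or $\zeta_-=-\zeta_+$. Put

$$d_+=\zeta_+(s)-x,\qquad d_-=x-\zeta_-(s),\qquad d=\min(d_-,d_+).$$

Let $\psi$ be continuous on $I\times\mathbb R$, positive where $d>0$ and zero elsewhere. Assume that on each of the sets $\{\zeta_-\le x\le0\}$ and $\{0\le x\le\zeta_+\}$ it agrees with a function that is smooth near that set. Assume also that the inner slopes $p_\pm(s)=|\partial_x\psi(s,\zeta_\pm(s))|$ are positive.

**Definition 6.1.** The function $\psi$ is an *upper barrier* if, for some $\delta>0$:

1. $(\partial_s-L)(\psi+f)\ge\delta$ wherever $d>0$ and $x\ne0$;
2. the jump of $\partial_x(\psi+f)$ at $x=0$ is nonpositive whenever $d(s,0)>0$;
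3. $p_\pm<\gamma$.

It is a *lower barrier* if the expression in (1) is at most $-\delta$, the jump in (2) is nonnegative, and $p_\pm>\gamma$.

Let $\iota=1$ for an upper barrier and $\iota=-1$ for a lower barrier. We insert the profile at each front by setting

$$\psi^\varepsilon=\psi+\varepsilon\sum_\pm p_\pm R(d_\pm/\varepsilon)+\iota\eta/\alpha,\qquad 0<\eta\le\tfrac14.$$

Clearly $\psi^\varepsilon=\psi+O(\varepsilon)$ uniformly.

**Proposition 6.2.** *For every barrier there are $\eta$ and $M$ such that the following holds for all small $\varepsilon$. If $[s,s+\varepsilon^2]\subset I$ and $|\zeta_\pm(s)|\ge M\varepsilon$, then*

$$\iota\big[\psi^\varepsilon(s+\varepsilon^2,\cdot)-\mathcal S\psi^\varepsilon(s,\cdot)\big]\ge0.\tag{6.2}$$

*At such times, $\psi^\varepsilon\ge0$ for an upper barrier. For a lower barrier, $\psi^\varepsilon\ge-1/(2\alpha)$ everywhere, and $\psi^\varepsilon\le-\eta/(2\alpha)$ where $d\le-M\varepsilon$.*

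*Proof.* Put $\Psi=\psi^\varepsilon+f$. At the point $(s,x)$ write

$$u=P\Psi(s,\cdot)(x)-f(x),\qquad y_\pm=d_\pm/\varepsilon,\qquad y=d/\varepsilon,\qquad\lambda_\pm=p_\pm/\gamma.$$

Let $\lambda$ be the value of $\lambda_\pm$ at the nearer front. Then $\iota(1-\lambda)$ is bounded below by a positive constant. Also $u=\psi+O(\varepsilon)$, and

$$\mathcal S\psi^\varepsilon(s,\cdot)-\psi^\varepsilon(s+\varepsilon^2,\cdot)=P\Psi(s,\cdot)-\Psi(s+\varepsilon^2,\cdot)-\beta(\alpha u)/\alpha.\tag{6.3}$$

We choose a large number $N$ first, then $\eta$, then $M>2N$, and finally $\varepsilon$.

*Step 1: the interior, $y\ge N$.* In this step $o(1)$ refers to $N\to\infty$ and $\varepsilon\to0$, uniformly in $s,x,\eta$ and $M$.

The kink of $R$ cancels the kink of $\psi$ at each front. Away from $x=0$, therefore, $\Psi$ is Lipschitz in $s$ and has a Lipschitz derivative in $x$. Almost everywhere,

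$$(L-\partial_s)\Psi=(L-\partial_s)(\psi+f)+\sum_\pm\Big[\frac{p_\pm}{2\kappa\varepsilon}W''\Big(\frac{d_\pm}\varepsilon\Big)+O\Big(\Big|R'\Big(\frac{d_\pm}\varepsilon\Big)\Big|\Big)\Big]+O(\varepsilon).$$

Apply the Itô-Tanaka formula to $e^{-r\tau}\Psi(s+\varepsilon^2-\tau,\,x+\mu\tau+B_\tau)$ for $0\le\tau\le\varepsilon^2$, where $B$ is a Brownian motion. By condition (2), $\iota$ times the local time term at the origin is nonpositive.

With probability $1-o(1)$ the path stays in $\{d\ge N\varepsilon/2\}$. The first term on the right is bounded, so $\iota$ times its contribution is at most $(-\delta+o(1))\varepsilon^2$. The terms with $R'$ and the remainder contribute $o(1)\varepsilon^2$.

Along the path, the argument of $W''$ is $y_\pm\mp B_\tau/\varepsilon+O(\varepsilon)$. Both $W''$ and $W'''$ are bounded and vanish at infinity. At a cost of $o(1)\varepsilon^2$ we may therefore drop this $O(\varepsilon)$, drop the discount factor and freeze $p_\pm$. What remains is

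$$\frac{p_\pm}{2\kappa\varepsilon}\,E\int_0^{\varepsilon^2}W''(y_\pm\mp B_\tau/\varepsilon)\,d\tau=\frac{\varepsilon p_\pm}\kappa(GW-W)(y_\pm)=\frac{\lambda_\pm}\alpha\,b(y_\pm).$$

Hence $\iota$ times (6.3) is at most

$$-\frac\delta2\varepsilon^2+\frac\iota\alpha\Big[\sum_\pm\lambda_\pm b(y_\pm)-\beta(\alpha u)\Big].\tag{6.4}$$

Suppose first that $d\le d_0$, where $d_0>0$ is small. Taylor expansion at the nearer front gives $\alpha u=\kappa y\,(\lambda+O(d_0)+O(1/N))$. Together with Proposition 5.2, this yields

$$\frac{\log\beta(\alpha u)}{\kappa y}=-\lambda+O(d_0)+o(1),\qquad\frac{\log\sum_\pm\lambda_\pm b(y_\pm)}{\kappa y}=-1+o(1).$$

So the second term of (6.4) is negative when $d_0$ is small and $N$ is large.

If $d\ge d_0$, then $\psi$ is bounded away from zero. The bracket in (6.4) is then exponentially small in $1/\varepsilon$. In both cases (6.2) holds. For large $N$ we also have $\psi^\varepsilon>0$ throughout the interior. Fix such an $N$.

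*Step 2: the layer and the exterior, $y\le N$.* Now $o(1)$ refers to $M\to\infty$ and $\varepsilon\to0$. The origin and the farther front are at distance at least $(M-N)\varepsilon$ from $x$. Taylor expansion and the decay of $R$ give, uniformly,

$$\alpha\psi^\varepsilon(s',x)=\lambda W(y)+\iota\eta+o(1),\qquad s'\in\{s,s+\varepsilon^2\}.\tag{6.5}$$

The same expansion holds at $x+\varepsilon z$, uniformly for bounded $z$, and both sides are uniformly Lipschitz in $z$. We may therefore integrate it against the Gaussian law. By (4.1) we also have $\alpha(Pf-f)(x)=o(1)$. Thus $\alpha u=\lambda U(y)+\iota\eta+o(1)$, and $\alpha$ times the left side of (6.2) equals

$$\iota\big[\beta(\lambda U+\iota\eta)-\lambda\beta(U)\big]+o(1),\qquad U=U(y).\tag{6.6}$$

The pair $(\lambda,U)$ lies in a compact set on which $0\le U\le U(N)$ and $\iota(1-\lambda)>0$. For $\eta=0$, the main term of (6.6) is $\iota\lambda U(\theta(-\lambda U)-\theta(-U))$. This is positive except at $U=0$, where it vanishes.

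Where $\lambda U\le1/2$, any $\eta\in(0,1/4]$ increases the main term strictly, because $\beta$ increases on $(-\infty,1]$. Where $\lambda U\ge1/2$, it stays positive for small $\eta$. Fix such an $\eta$. By compactness the main term has a positive minimum, so (6.2) holds for large $M$ and small $\varepsilon$.

The remaining assertions follow from (6.5), since $W>0$ and $W(-\infty)=0$. □

### 6.2. Three Explicit Barriers.

Consider

$$\psi=\frac p\omega\big(e^{\omega d^+}-1\big),\qquad d=c+\nu s-|x|.\tag{6.7}$$

Its slope at the fronts is $p$. The jump of $\partial_x(\psi+f)$ at the origin is $2(j-pe^{\omega(c+\nu s)})$. For $d>0$ and $x\ne0$,

$$(\partial_s-L)(\psi+f)=pe^{\omega d}\big(\nu-\omega/2+\mu\operatorname{sgn}x\big)+r\psi-Lf.$$

Since $Lf$ is bounded, we obtain the following barriers.

**(B1)** If $\gamma>j$, take $j<p<\gamma$, $\nu=0$ and $-\omega$ large. For every $c>0$ with $pe^{\omega c}\ge j$, this is an upper barrier on $[0,1]$.

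**(B2)** For any $\gamma$, take $p=\gamma/2$, $\omega=1$, and $c,\nu$ large. This is an upper barrier on $[0,1]$.

**(B3)** If $\gamma<j$, take $\gamma<p<j$, $c=0$ and $\omega$ large. Then choose $\nu\in(0,1]$ with $pe^{2\omega\nu}\le j$. This is a lower barrier on $[0,2]$, which we denote by $\psi_*$.

**Theorem 6.3.** *The following estimates hold uniformly in $x$ and $m\le T$.*

*(a) If $\psi$ is an upper barrier on $[0,1]$ with $\zeta_-<0<\zeta_+$, then $w_m\le\psi(m\varepsilon^2,\cdot)+O(\varepsilon)$.*

*(b) If $\gamma<j$, then $w_m\ge\psi_*(m\varepsilon^2,\cdot)-O(\varepsilon)$.*

*(c) Let $\gamma<j$, and let $\psi$ be a lower barrier on $[s_0,1]$ with $\zeta_-<0<\zeta_+$. If $\psi(s_0,\cdot)<\psi_*(s_0,\cdot)$ on $[\zeta_-(s_0),\zeta_+(s_0)]$, then $w_T\ge\psi(1,\cdot)-O(\varepsilon)$.*

*Proof.* By Lemma 4.1 and Proposition 6.2, the relevant inequality between $w$ and $\psi^\varepsilon$ passes from one step to the next. It remains to start the induction.

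(a) We have $w_0=0\le\psi^\varepsilon(0,\cdot)$.

(b) Let $s_\varepsilon=M\varepsilon/\nu$. Then $\alpha\psi_*^\varepsilon(s_\varepsilon,\cdot)\le C$, with $C$ independent of $\varepsilon$. For $|x|\ge2M\varepsilon$ we have

$$\psi_*^\varepsilon(s_\varepsilon,x)\le-\eta/(2\alpha)\le-rK\varepsilon^2.$$

By (4.1), (4.2) and induction, $\alpha w_m(\varepsilon y)\to Y_m(y)$ uniformly in $y$ for each fixed $m$. Here $Y_m$ is the sequence of Proposition 5.3 with $c=aj>\kappa$. Choose $m_0$ with $Y_{m_0}>C+1$ on $[-2M,2M]$. For small $\varepsilon$ we then have $w_{m_0}\ge\psi_*^\varepsilon(s_\varepsilon,\cdot)$. Consequently

$$w_m\ge\psi_*\big(s_\varepsilon+(m-m_0)\varepsilon^2,\cdot\big)-O(\varepsilon),\qquad m_0\le m\le T.$$

This proves the claim for $m\ge m_0$, since $\psi_*$ increases in time and $s_\varepsilon\ge m_0\varepsilon^2$. For $m<m_0$ it follows from Lemma 4.1.

(c) Let $m_0=\lceil s_0T\rceil$. By (b), $w_{m_0}\ge\psi^\varepsilon(m_0\varepsilon^2,\cdot)$ on a fixed neighborhood of $[\zeta_-(s_0),\zeta_+(s_0)]$. Outside that neighborhood, $\psi^\varepsilon\le-\eta/(2\alpha)\le w_{m_0}$. □

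## 7. Smoothing Bias

Let $\alpha$ depend on $T$, with $\alpha/\alpha_c\to\ell\in[0,\infty]$ as $T\to\infty$.

### 7.1. The Black-Scholes Put.

**Theorem 7.1.** *In the Black-Scholes model, with any $r\ge0$ and $\sigma,K>0$:*

*(i) If $\ell<1$, then $v_0^\alpha\to f$ uniformly.*

*(ii) If $1<\ell<\infty$, then $0<\liminf v_0^\alpha(0)\le\limsup v_0^\alpha(0)<V(1,0)$.*

*(iii) If $\ell=\infty$, then $v_0^\alpha\to V(1,\cdot)$ uniformly.*

*For an arbitrary sequence $\alpha$, we have $v_0^\alpha(0)\to V(1,0)$ if and only if $\alpha/\sqrt T\to\infty$.*

*Proof.* By the monotonicity in Lemma 4.1, it suffices to prove each bound for $\alpha=a\sqrt T$ with a suitable fixed $a$.

(i) Take $\gamma>j$. Theorem 6.3(a) with (B1) gives $-rK\varepsilon^2\le w_T\le pc+O(\varepsilon)$. The constant $c>0$ is arbitrarily small.

(ii) The lower bound is Theorem 6.3(b), since $\psi_*(1,0)>0$.

For the upper bound, (B2) provides $x_1>0$ such that $w_m\le O(\varepsilon)$ on $[x_1,\infty)$ for all $m\le T$. Put $D_m=V(m\varepsilon^2,\cdot)-f-w_m\ge0$. From $\Phi_\alpha(u)\le u^+$ we get

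$$D_{m+1}\ge\min\big(V((m+1)\varepsilon^2,\cdot)-f,\ PD_m\big).\tag{7.1}$$

Choose $x_0,\delta>0$ with $V-f\ge2\delta$ on $[\frac12,1]\times[-x_0,x_1+2]$. For large $T$ we have $D_{\lceil T/2\rceil}\ge\delta$ on $[x_1,x_1+1]$.

Start the state process at zero. Let $\pi_T$ be the probability that it stays in $[-x_0,x_1+2]$ up to time $\lfloor T/2\rfloor/T$ and ends in $[x_1,x_1+1]$. Iterating (7.1) gives $D_T(0)\ge\delta e^{-r}\pi_T$, and $\pi_T$ is bounded away from zero.

(iii) We already know that $v_0^\alpha\le V(1,\cdot)$.

Where $V>f$, we have $-1<\partial_SV<0$. Indeed, by convexity, slope $-1$ at a point would give $V\le K-S$ there, and slope $0$ would give $V=0$. So wherever $V-f$ is positive, it increases strictly for $x<0$ and decreases strictly for $x>0$, with nonzero one-sided derivatives. It also vanishes as $|x|\to\infty$.

Fix $0<\delta<V(1,0)/2$. On the compact set $\{s\le1,\ V-f\ge\delta\}$, these derivatives are at least some $p_0>0$ in absolute value. Choose $a$ so large that $\gamma<\min(p_0,j)$, and put

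$$\psi=\big(V-f-\delta(1+s)\big)^+.$$

Let $s_\delta\in(0,1)$ be the last time at which $\psi(s,0)=0$. For $s_0\in(s_\delta,1)$, the implicit function theorem shows that $\psi$ has two smooth fronts on $[s_0,1]$. Their slopes are at least $p_0$. Between them, $\psi+f$ is smooth and

$$(\partial_s-L)(\psi+f)=-\delta-r\delta(1+s).$$

So $\psi$ is a lower barrier. As $s_0\downarrow s_\delta$, the height of $\psi(s_0,\cdot)$ tends to zero and its support shrinks to the origin. Since $\psi_*(s_\delta,0)>0$, Theorem 6.3(c) applies for $s_0$ close to $s_\delta$. It gives $v_0^\alpha\ge V(1,\cdot)-2\delta-O(\varepsilon)$, and $\delta$ is arbitrary.

Finally, if $\alpha/\sqrt T$ is bounded along a subsequence, then (ii) and monotonicity rule out consistency. □

### 7.2. The Bachelier Put.

For $z\ge0$ put

$$\ell(z)=1+\frac{z\,\mathbb P(|Z|\le z)}{2\varphi(z)}=\frac{z+2g(z)}{2\varphi(z)},\qquad A(z)=\frac z{z+2g(z)}.\tag{7.2}$$

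These functions increase strictly, from $1$ to $\infty$ and from $0$ to $1$, respectively. They determine a number $A_\ell$ for $1\le\ell<\infty$. Set $A_\ell=0$ for $\ell<1$, and $A_\infty=1$.

**Theorem 7.2.** *In the Bachelier model with $r=0$, for every $\ell\in[0,\infty]$,*

$$v_0^\alpha(x)\longrightarrow f(x)+\frac\sigma2\Big(A_\ell\,E|x+Z|-|x|\Big)^+$$

*uniformly in $x$. In particular, the at-the-money price tends to $A_\ell$ times the true price.*

*Proof.* The stated limit is continuous in $\ell\in[0,\infty]$ for the uniform norm. It equals $f$ for $\ell\le1$ and the true price for $\ell=\infty$. By Lemma 4.1 and the bound $v^\alpha\le v$, it suffices to treat $\alpha=\ell\alpha_c$ with $1<\ell<\infty$. Then $\gamma=j/\ell$.

Let $F(s,x)=E|x+\sqrt sZ|$. For $A=A(z)\in(0,1)$ put

$$\psi_A=j\big(AF-|x|\big)^+.$$

Its fronts are $\pm z\sqrt s$. Between them, $\psi_A+f=j(AF-x)$ is a smooth solution of the heat equation. Since $F(1,z)=z\,\partial_xF(1,z)+2\varphi(z)$, the slope at the fronts is

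$$j\big(1-A\,\partial_xF(1,z)\big)=\frac{2j\varphi(z)}{F(1,z)}=\frac j{\ell(z)}.$$

This is less than $\gamma$ for $A>A_\ell$ and greater than $\gamma$ for $A<A_\ell$. For $A=A_\ell$, the function $\psi_A$ solves (6.1).

Let $\delta>0$ be small. The function

$$\psi_{A_\ell+\delta(1+s)}(s+\delta,x),\qquad 0\le s\le1,$$

is an upper barrier, because the expression in condition (1) equals $j\delta F$. Likewise, for $0<\delta'<\delta$,

$$\psi_{A_\ell-\delta(1+s)}(s-\delta+\delta',x),\qquad\delta\le s\le1,$$

is a lower barrier. Its height and width at $s=\delta$ are $O(\sqrt{\delta'})$, so Theorem 6.3(c) applies for small $\delta'$. Use parts (a) and (c) of that theorem and let $\delta\to0$. □

For example, $\ell\approx2.41$ recovers $85.7\%$ of the at-the-money price, and $\ell\approx18.7$ recovers $99.2\%$. Expanding (7.2) gives

$$A_\ell\sim\sqrt{\pi(\ell-1)/2}\quad(\ell\downarrow1),\qquad1-A_\ell\sim\frac1{2\ell\log\ell}\quad(\ell\to\infty).$$

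*Remark* 7.3. Implementations usually forbid exercise out of the money, so that $\mathcal Sw=P(w+f)$ for $x\ge0$. This does not prevent collapse: we still have $v_0^\alpha\to f$ uniformly if $\ell<1/2$.

To see this, note first that Lemma 4.1 is unaffected. In (6.7), replace $|x|$ by $x^-$. Take $2j<p<\gamma$, then $-\omega$ large, and then $c,\nu>0$ small. This function satisfies conditions (1)–(3) and has only a left front. The proof of Proposition 6.2 applies with $d=d_-$ and with the terms indexed by $+$ omitted. For $d_0<c$, the half-line $x\ge0$ lies in the region where the term $\beta(\alpha u)$ was negligible, so its absence is harmless. Hence $w_T\le p(c+\nu)+O(\varepsilon)$, and we let $c,\nu\to0$.

## 8. General Models and a Shifted Rule

We return to the setting of Section 2. Without the sharp constant, collapse has a short proof that works in any dimension.

**Proposition 8.1.** *Let $\Delta_t=\rho E[f_{t+1}\mid X_t]-f_t$.*

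*(a) If $\|\Delta_t\|_\infty\le\delta$ for all $t<T$ and $\alpha\delta\le1/4$, then $\|v_0^\alpha-f_0\|_\infty\le3\delta$.*

*(b) Assume (3.1) and $f_t\in\mathcal H_t$. If $\|\Delta_t\|_1\le\delta$ for all $t<T$ and $\alpha\Lambda\delta\le1/4$, then $|Ey_{q_{\mathcal H},0}-Ef_0|\le3\delta$.*

*Proof.* (a) Suppose that the time value at date $t+1$ has norm at most $3\delta$. The argument $u$ of $\Phi_\alpha$ in (2.2) then has norm at most $4\delta$. So $\theta(\alpha u)\le\theta(1)<3/4$, and the bound passes to date $t$.

(b) Argue in the same way in $L_1$, with $u=\rho E[y_{q_{\mathcal H},t+1}\mid X_t]-f_t$. The time value at date $t$ is $u\,\theta(\alpha\,\mathrm{pr}_{\mathcal H_t}u)$, and $\|\mathrm{pr}_{\mathcal H_t}u\|_\infty\le\Lambda\|u\|_1$ by (3.1). □

For a bounded Lipschitz payoff of a diffusion with bounded coefficients, (a) applies with $\delta=O(T^{-1/2})$. For the Black-Scholes put with $S_0\ne K$, (4.1) gives $\delta=O(1/T)$ in (b). A basis that contains the payoff and has bounded $\Lambda$ therefore needs $\alpha$ to be at least of order $T$.

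The next result shows that the loss comes from the feedback, and that a shift removes it. Where exercise is unlikely, the shifted rule exercises with probability close to $T^{-1}e^{\alpha(f-h)}$. It is thus a discrete counterpart of the intensity model in [12].

**Proposition 8.2.** *(a) The fuzzy rule built from the true continuation value satisfies $E(v_0-y_{q,0})\le(2+\log T)/\alpha$.*

*(b) Replace $\Phi_\alpha(u)$ in (2.2) by $u\,\theta(\alpha u+\log T)$. The resulting price $\tilde v$ satisfies $0\le v_0-\tilde v_0\le(2+\log T)/\alpha$.*

*Proof.* (a) Let $\tau$ be the randomized exercise time. Put $u_t=q_t-f_t$ for $t<T$, and $u_T=0$. The Doob decomposition of the discounted value process gives

$$E(v_0-y_{q,0})\le Eu_\tau^++E\sum_{t<\tau}u_t^-.$$

Since $\mathbb P(\alpha u_\tau>x)\le\min(1,Te^{-x})$ for $x>0$, the first term is at most $(1+\log T)/\alpha$. Since $\theta(x)=e^x\theta(-x)$, the second equals $E[u_\tau^-e^{\alpha u_\tau}]\le1/\alpha$.

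(b) Considering the two signs of $u$ separately gives

$$\max\Big(u,-\frac{1+\log T}\alpha\Big)-\frac1{\alpha T}\le u\,\theta(\alpha u+\log T)\le u^+.$$

Backward induction yields $0\le v_t-\tilde v_t\le(1+\log T)/\alpha+(T-t)/(\alpha T)$. □

The proof of Theorem 3.1 uses only that the weight lies in $[0,1]$ and is $\alpha/4$-Lipschitz. That theorem therefore holds for the shifted rule as well.

## 9. Outlook

For the Black-Scholes put with $1<\ell<\infty$, we have proved comparison with barriers for (6.1), but not that the price has a limit. The natural route is a uniqueness theorem for (6.1) with both fronts starting at the strike. The case $\ell=1$ is settled here only in the Bachelier model.

The slope calculation in Proposition 5.2 suggests that for other sigmoids $\kappa^2$ should be replaced by $4\int_0^\infty u(1-\theta(u))\,du$. Proposition 5.3, however, relies on the exponential tail of the logistic function. We do not know whether the slope of the profile also determines the threshold for sigmoids with lighter tails.
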